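\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}

\newcommand{\reals}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\de}{\mathrm d}
\newcommand{\eps}{\epsilon}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\AC}{\mathrm{AC}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\GSA}{\mathsf{GS.A}}
\newcommand{\GSZ}{\mathsf{GS.0}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Gibbs Sampling for Compressed Sensing: Polynomial Time for Every Matrix under Tempered Self-Decomposable Priors}
\author{Claude}
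\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
State evolution predicts how well message passing reconstructs a compressible signal, but it relies on a random measurement matrix. We show that, for a class of priors which need not be log-concave, the whole posterior distribution can be sampled efficiently whatever the matrix. The signal entries are iid from a known self-decomposable law with a Lipschitz log-density and an exponentially tempered L\'evy measure. Examples are the symmetric normal-inverse Gaussian and generalized hyperbolic laws.

For every $n\times N$ matrix and every Gaussian noise level, zero included, an annealed Gibbs sampler comes within $\eps$ of the posterior in total variation, on average over data drawn from the model. It uses $\mathrm{poly}(n,N,1/\eps)$ real operations and random draws, and the polynomial depends only on the prior. The proof rests on a differential inequality for the relative entropy that survives at a given time scale of the dynamics. Priors with tails heavier than exponential are not covered.
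\end{abstract}

\section{The Gibbs Sampler and its Relaxation}

A signal $X\in\reals^N$, with iid entries of known law $F$, is observed through
\begin{equation}\label{model}
y=AX+w,\qquad w\sim N(0,vI_n),\quad v\ge0 ,
\end{equation}
with $w$ independent of $X$. The matrix $A$ is deterministic, with columns $a_1,\dots,a_N$ and operator norm $\|A\|$. We write $\mu_y$ for the posterior law of $X$ and $\hat x(y)$ for its mean. No expectation in this paper is over $A$.

Donoho, Maleki and Montanari \cite{DMM2} analyzed approximate message passing (AMP) for this model by state evolution. They listed the Bayesian conditional mean among its nonlinearities, and they tested the formalism on compressible signals with density proportional to $\exp(-|x|^\alpha)$, $\alpha\le1$. These laws are \emph{self-decomposable} \cite{Dytso}: for each $0<r<1$, $X_1$ is distributed as $rX_1$ plus an independent variable.

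Together these two choices have a notable consequence. With the conditional mean as nonlinearity, the state evolution map is $\Psi(m)=v+\mathrm{mmse}(m)/\delta$, where $\delta=n/N$. The ratio $\mathrm{mmse}(m)/m$ equals one minus the Fisher information of $X_1/\sqrt m+Z$, with $Z$ standard normal. Adding an independent variable cannot raise Fisher information. So for self-decomposable $F$ and $v>0$, the ratio $\Psi(m)/m$ is strictly decreasing, and there is no second fixed point to trap the algorithm.

We ask whether this absence of traps is due to the random matrix or to the prior alone. For the priors defined below it is due to the prior, and it holds at every accuracy.

\subsection{Structure of the Algorithm}

Call (\ref{model}) a \emph{standard model of strength} $L\ge1$ if $v=1$ and $\|A\|^2\le L$. In a standard model, one step of the Gibbs sampler picks $j$ uniformly and redraws $x_j$ from $\mu_y$ given the other coordinates $x_{-j}$. A \emph{sweep} is $N$ steps.

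On square-integrable functions $\varphi(X,y)$, with inner product $\la\varphi,\varphi'\ra=\E\varphi\varphi'$, define
\begin{gather*}
E_j\varphi=\E[\varphi\,|\,y,X_{-j}],\qquad \Pi\varphi=\E[\varphi\,|\,y],\\
G=\sum_{j=1}^N(I-E_j),\qquad R_T=(I+TG)^{-1}.
\end{gather*}
One step has transition operator $\cK=I-G/N$. The Dirichlet form is
\[
\cE(\varphi)=\la\varphi,G\varphi\ra=\sum_j\E\,\Var(\varphi\,|\,y,X_{-j}).
\]
The resolvent $R_T$ runs the sampler for a geometric number of steps with mean $NT$. It is therefore a self-adjoint Markov operator. The operator $R_T-\Pi=R_T(I-\Pi)$ is positive semidefinite, decreases with $T$, and annihilates functions of $y$.

\begin{definition}{\bf Autocorrelation.}
Start the sampler at $X$, and let $X^T$ be its state after a geometric number of steps with mean $NT$. We set
\[
\AC(T)=\E\big\{A(X-\hat x)\cdot A(X^T-\hat x)\big\}.
\]
\end{definition}

Since $AX=y-w$, we have $\AC(T)=\sum_{a=1}^n\la w_a,(R_T-\Pi)w_a\ra$. A trap of the dynamics shows up as a long plateau of $\AC$.

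\subsection{Tempered Priors}

There is no loss in taking $F$ centered. Its variance is $\sigma^2$ and its density is $f$.

\begin{definition}{\bf Tempered Prior.}\label{def:temp}
The law $F$ is \emph{tempered} if the following two conditions hold.
\begin{itemize}
\item[(T)] For some $b\ge0$, $c>0$ and a function $k\ge0$,
\[
\log\E e^{\mathrm i\omega X_1}=-\frac{b\omega^2}2+\int(e^{\mathrm i\omega s}-1-\mathrm i\omega s)\frac{k(s)}{|s|}\,\de s,
\]
and $e^{c|s|}k(s)$ is non-increasing in $|s|$ on each half-line.
\item[(L)] The function $\log f$ is $\beta$-Lipschitz on $\reals$.
\end{itemize}
The \emph{exponent} of $F$ is $\gamma=c/(4\beta)$.
\end{definition}

With $c=0$, condition (T) characterizes the centered self-decomposable laws \cite[Cor.~15.11]{Sato}. Under (T) we have $\int(|s|+s^2)k(s)\,\de s<\infty$, and $F$ has exponential moments of every order below $c$ \cite[Thm.~25.3]{Sato}. Since $f(x)\ge f(0)e^{-\beta|x|}$, it follows that $c\le\beta$. Thus $0<\gamma\le1/4$.

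The main examples are the symmetric generalized hyperbolic laws. Here $X_1=\sqrt V Z$, and $V$ has density proportional to $u^{\lambda-1}e^{-(\chi/u+\psi u)/2}$ with $\lambda\in\reals$ and $\chi,\psi>0$. By \cite{Hal},
\[
\E e^{-rV}=\exp\Big\{-\int\log(1+r/t)\,U(\de t)\Big\}
\]
for a positive measure $U$ on $[\psi/2,\infty)$. Hence $k(s)=\int e^{-\sqrt{2t}|s|}U(\de t)$, and (T) holds with $c=\sqrt\psi$. With $z=\sqrt{\psi(\chi+x^2)}$ and $K$ the modified Bessel function,
\[
-(\log f)'(x)=\frac{\psi x}{z}\,\frac{K_{\lambda-3/2}(z)}{K_{\lambda-1/2}(z)} .
\]
This is bounded, so (L) holds.

For $\lambda<1$ these laws are not log-concave, because their tails behave like $|x|^{\lambda-1}e^{-c|x|}$. For $\lambda<0$ they are Student laws with exponentially damped tails. The case $\lambda=-1/2$ is the normal-inverse Gaussian prior of sparse regression \cite{CD}. The Laplace law is also tempered.

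\subsection{Main Results}

From now on $C$ denotes a constant that depends only on $F$ and may change from line to line.

\begin{thm}{\bf Polynomial Relaxation.}\label{thm:relax}
Let $F$ be tempered with exponent $\gamma$. In every standard model of strength $L$:
\begin{enumerate}
\item For all $T\ge1$,
\[
\AC(T)\le C N\sqrt L\;T^{-\gamma}.
\]
\item For every measurable $\varphi(X,y)$ with $|\varphi|\le1$,
\[
\E\,\Var(\varphi\,|\,y)\le CLN\,\cE(\varphi)^{\gamma/4}.
\]
\item If the sampler starts from a law $m_y\le M\mu_y$, then after $t$ sweeps
\[
\E\,\TV(m_y\cK^{tN},\mu_y)\le M(CLN)^{1/2}\,t^{-\gamma/8}.
\]
\end{enumerate}
\end{thm}

The exponents depend neither on the dimensions nor on the signal-to-noise ratio $L$. This will let us remove $L$ altogether.

We charge unit cost for real arithmetic, comparisons, square roots and exponentials, and for one draw from the uniform law, the normal law or $F$.

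\begin{thm}{\bf Sampling for Every Matrix.}\label{thm:main}
Let $F$ be tempered with exponent $\gamma$. For every $A\in\reals^{n\times N}$, $v\ge0$ and $0<\eps<1/2$, the algorithm $\GSZ$ of Section~\ref{sec:alg} returns a vector whose law $\hat\mu_y$ given $y$ satisfies
\[
\E\,\TV(\hat\mu_y,\mu_y)\le\eps ,
\]
where $y$ follows (\ref{model}). Its cost is at most $Cn^3(N/\eps)^{C_0/\gamma}$, with $C_0$ an absolute constant. At a cost of the same form one can compute $\tilde x$ with $\E\|\tilde x-\hat x(y)\|^2\le\eps$.
\end{thm}

The last error is a total over all $N$ coordinates. Since $A$ is arbitrary, the theorem covers every set of Fourier rows, as well as coherent dictionaries and blurring operators.

At bounded signal-to-noise ratio the density may have a pole.

\begin{coro}{\bf Singular Priors.}\label{cor:pole}
Suppose that $F$ satisfies (T), and that $\log f$ is Lipschitz on each of the two half-lines outside some bounded interval. Fix $L\ge1$. For all $v>0$ and all $A$ with $\|A\|^2\le Lv$, the accuracies of Theorem~\ref{thm:main} are attained at cost $\mathrm{poly}(n,N,1/\eps)$. The polynomial depends on $F$ and $L$.
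\end{coro}

This applies to all normal-gamma priors \cite{GB}, which up to scale have $k(s)=\lambda e^{-|s|}$. Their density is unbounded when $\lambda\le1/2$.

\subsection{Relation to Earlier Work}

For Gaussian matrices, state evolution was proved in \cite{BM} and the limiting Bayes risk in \cite{RP,BKMMZ}. Together these results tell when AMP is optimal up to $o(N)$. For strictly sparse priors there is a regime in which it is not optimal, and in which no general first-order method improves on it \cite{CMW}. Some restriction on $F$ is therefore to be expected.

For arbitrary matrices, polynomial-time sampling is classical when the prior is log-concave \cite{LV}. Beyond that case, the polynomial guarantees known to us restrict the design. The closest is due to Montanari and Wu \cite{MW}, building on \cite{BB}. It requires the spectrum of $A^*A/v$ to be narrow in a sense that depends on the prior, which they verify for random designs with $n/N$ large. The results of \cite{YWJ,KSTZ} concern spike-and-slab priors and need assumptions on the design and on the number of measurements. Theorem~\ref{thm:main} has no such conditions. In exchange, it restricts the prior and averages over $y$.

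Infinitely divisible priors for inverse problems are developed in \cite{BKNU}. Our proof borrows the Stein identity for such laws \cite{AH}, the variational formula for relative entropy and the idea of penalizing its test function \cite{NWJ}, and the comparison of Dirichlet forms in \cite{HS}.

Part 2 of Theorem~\ref{thm:relax} is a weak Poincar\'e inequality in the sense of \cite{RW}. We derive it from part 1 by stochastic localization to a product measure \cite{EKZ,CE}. Such inequalities were combined with localization and annealing in \cite{HMRW}, and annealing by adding noise to the measurements appears in \cite{XGP}. The new step is part 1, proved in Section~\ref{sec:proof}.

\section{Gibbs-Based Algorithms}\label{sec:alg}

\subsection{A Single Update}\label{sec:update}

In a standard model, suppose that $a_j\neq0$ and put
\[
r=\frac{a_j}{\|a_j\|}\cdot\Big(y-\sum_{l\ne j}x_la_l\Big).
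\]
The conditional density of coordinate $j$ is proportional to $f(x)\exp\{-(r-\|a_j\|x)^2/2\}$. We draw $x\sim F$ and accept it with probability $\exp\{-(r-\|a_j\|x)^2/2\}$. After $Q$ rejections the update \emph{fails}, and $x_j$ is left unchanged. If $a_j=0$ we accept the first draw.

\subsection{$\GSA(J,t,Q)$}

This algorithm is for standard models. Draw an independent Brownian bridge $(B^\circ_\tau)_{0\le\tau\le1}$ in $\reals^n$ at the times $\tau_j=j/J$, and set
\[
y_\tau=\tau y+B^\circ_\tau=\tau AX+B_\tau .
\]
Here $B_\tau=\tau w+B^\circ_\tau$ is a Brownian motion independent of $X$. Let $\mu_j$ be the law of $X$ given $y_{\tau_j}$. For $j\ge1$ it is the posterior of a standard model with matrix $\sqrt{\tau_j}A$ and data $y_{\tau_j}/\sqrt{\tau_j}$. Also $\mu_0=F^{\otimes N}$ and $\mu_J=\mu_y$.

Start from a draw of $\mu_0$. For $j=1,\dots,J$, run $t$ sweeps of the Gibbs sampler for $\mu_j$, with at most $Q$ trials per update. Return the final state.

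\subsection{$\GSZ(\eps)$}

This algorithm accepts any $A\ne0$ and any $v\ge0$. (For $A=0$ one simply draws from the prior.) If $v=0$, first delete linearly dependent rows. Put
\[
\eta=\frac{\eps}{2\beta N},\qquad \Sigma=vI+\eta^2AA^*=SS^*,
\]
with $S$ the Cholesky factor. Then $\|S^{-1}A\|\le1/\eta$.

Run $\GSA$ on the matrix $S^{-1}A$ and the data $S^{-1}y$, with the parameters that Lemma~\ref{lem:anneal} gives for accuracy $\eps/2$. Call the result $x'$. Draw $W\sim N(0,I_N)$ and $w'\sim N(0,vI)$, put $x''=x'+\eta W$, and return
\begin{equation}\label{lift}
x''+\eta^2A^*\Sigma^{-1}(y-Ax''-w').
\end{equation}
When $v=0$ the output satisfies the measurements exactly.

\section{Decay of the Autocorrelation}\label{sec:proof}

This section proves part 1 of Theorem~\ref{thm:relax}. Let $q$ be a Borel version of $-(\log f)'$ with $|q|\le\beta$, and put
\[
q_i=q(X_i),\qquad d_i=(R_T-\Pi)q_i .
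\]
Thus $d_i(X,y)$ is the part of the $i$-th score that has not relaxed by time $T$. We have $|d_i|\le2\beta$ and $\E d_i=0$.

We bound $\sum_i\la X_i,d_i\ra$ from above using the linearity of the model, and from below using the prior.

\subsection{A Sum Rule}

\begin{lemma}\label{lem:sum}
For all $T>0$,
\[
\AC(T)+\sum_i\la X_i,d_i\ra\le\frac{N\sigma(\beta+\sqrt L)}{2\sqrt T}.
\]
\end{lemma}

\begin{proof}
Write $q_i=a_i\cdot w+g_i$. Then $-g_i$ is the derivative of the log posterior density in $x_i$. Hence $E_ig_i=0$ and $\Pi g_i=0$. Moreover $\la g_i,g_i\ra^{1/2}\le\beta+\sqrt L$.

Since $AX=y-w$,
\[
\sum_i\la X_i,(R_T-\Pi)\,a_i\cdot w\ra=-\AC(T).
\]
For the remaining terms,
\begin{align*}
\la X_i,(R_T-\Pi)g_i\ra&=\la(I-E_i)R_TX_i,g_i\ra\\
&\le\cE(R_TX_i)^{1/2}\,(\beta+\sqrt L).
\end{align*}
Finally $\cE(R_TX_i)\le\sigma^2/(4T)$ by the spectral theorem, because $\lambda/(1+T\lambda)^2\le1/(4T)$ for $\lambda\ge0$.
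\end{proof}

\subsection{Shifting One Coordinate}

Fix $y$ and $i$. For $s\in\reals$ define the probability measure
\[
P_s(\de x)\propto\frac{f(x_i+s)}{f(x_i)}\,\mu_y(\de x).
\]
Then $P_0=\mu_y$. In general $P_s$ is the posterior $\mu_{y+sa_i}$ translated by $-se_i$, where $e_i$ is the $i$-th basis vector. We write $P_s[g]$ for the integral of $g$. Let $E^s_j$, $G^s$, $R^s_T$ and $\cE_s$ denote the Gibbs operators and the Dirichlet form of $P_s$, and put
\[
h_s(x)=q(x_i+s)-P_s[q(x_i+s)].
\]
By (L) and dominated convergence, for bounded $g$,
\begin{equation}\label{family}
\begin{gathered}
|h_s|\le2\beta,\qquad \frac{\de}{\de s}P_s[g]=-P_s[h_sg],\\
\Big|\log\frac{\de P_{s'}}{\de P_s}\Big|\le2\beta|s'-s| .
\end{gathered}
\end{equation}
Hoeffding's lemma, applied under $P_0$ to the variable $\log\{f(x_i+s)/f(x_i)\}\in[-\beta|s|,\beta|s|]$, gives
\begin{equation}\label{kl}
\KL(P_0\|P_s)\le\beta^2s^2/2 .
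\end{equation}

\begin{lemma}\label{lem:stein}
With the expectation taken over $y$,
\[
\la X_i,d_i\ra\ge\E\int\sgn(s)k(s)\,P_0[R^s_Th_s]\,\de s .
\]
Moreover $|P_0[R_T^sh_s]|\le2\beta^2|s|$.
\end{lemma}

\begin{proof}
Differentiating the characteristic function in (T) and comparing Fourier transforms gives
\[
xf(x)=-bf'(x)+\int\sgn(s)k(s)\{f(x-s)-f(x)\}\,\de s .
\]
The integral converges in $L^1(\reals)$, since $\|f(\cdot-s)-f\|_1\le\beta|s|$. Integrate $d_i(X,AX+w)$ against this identity in the variable $X_i$, and average over $X_{-i}$ and $w$. As $\E d_i=0$, we obtain
\begin{multline*}
\la X_i,d_i\ra=b\la q_i,d_i\ra\\
+\int\sgn(s)k(s)\,\E\,d_i(X+se_i,y+sa_i)\,\de s .
\end{multline*}
The first term is nonnegative because $R_T-\Pi$ is positive semidefinite. Translations commute with Gibbs updates, so
\[
d_i(x+se_i,y+sa_i)=(R^s_Th_s)(x).
\]

Since $P_s[R^s_Th_s]=0$ and $|R^s_Th_s|\le2\beta$, Pinsker's inequality and (\ref{kl}) give the second claim. That bound justifies exchanging $\E$ with the integral, which proves the first claim.
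\end{proof}

\subsection{Relative Entropy at Time Scale $T$}

At $T=0$ the integrand of Lemma~\ref{lem:stein} is an exact derivative: $P_0[h_s]=\partial_s\KL(P_0\|P_s)$. Integration by parts against the decreasing function $k$ then gives a positive result. For $T>0$ we need a substitute for relative entropy that sees only what the sampler has not yet forgotten.

\begin{definition}{\bf Slow Entropy.}\label{def:slow}
For $T>0$ let
\[
\Phi(s,T)=\sup_u\big\{2P_0[\log u]-P_s[u^2]+1-2T\cE_s(u)\big\},
\]
where $u$ ranges over measurable functions on $\reals^N$ bounded away from $0$ and $\infty$.
\end{definition}

The next lemma is the key step. The integrand is still a derivative in $s$, up to an error controlled by a derivative in $\log T$. The constant involves neither $A$ nor $N$.

\begin{lemma}\label{lem:key}
The supremum has a unique maximizer $u$. Put $\Theta(s,T)=2T\cE_s(u)$. Then:
\begin{enumerate}
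\item $\Phi\ge0$, $\Theta\ge0$ and $\Phi+\Theta\le\beta^2s^2/2$.
\item $\Phi$ is convex in $T$, and $\Theta=-T\partial_T\Phi$ for almost every $T$.
\item $\Phi$ is locally Lipschitz in $s$, and for almost every $s$,
\[
\big|\partial_s\Phi(s,T)-P_0[R^s_Th_s]\big|\le4\beta\,\Theta(s,T).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho=\de P_0/\de P_s$. By (\ref{family}), $\sqrt\rho$ takes values in the interval $[e^{-\beta|s|},e^{\beta|s|}]$. Clipping $u$ to this interval cannot decrease $2\rho\log u-u^2$ at any point, and cannot increase any conditional variance. The functions with values in the interval form a closed, bounded, convex subset of $L^2(P_s)$. On this set the objective is continuous and strictly concave. So a unique maximizer $u$ exists.

\emph{Claims 1 and 2.} The test function $1$ gives $\Phi\ge0$. Since $2\rho\log u-u^2\le\rho\log\rho-\rho$ pointwise, we have $\Phi+\Theta\le\KL(P_0\|P_s)$, and (\ref{kl}) gives claim 1. As a function of $T$, $\Phi$ is a supremum of affine functions, and $-\Theta/T$ is a subgradient. This gives claim 2.

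\emph{Claim 3.} The Dirichlet form can be written as
\[
\cE_s(u)=\sum_j\inf_gP_s\big[(u-g(x_{-j}))^2\big].
\]
By (\ref{family}), it follows that $\cE_{s'}(u)\le e^{2\beta|s'-s|}\cE_s(u)$. On a bounded range of $s$ we may restrict to test functions with values in a fixed compact subinterval of $(0,\infty)$. The objectives are then uniformly Lipschitz in $s$, and so is $\Phi$.

Use the maximizer $u$ at $s$ as a test function at $s'$:
\begin{multline*}
\Phi(s',T)-\Phi(s,T)\\
\ge P_s[u^2]-P_{s'}[u^2]-(e^{2\beta|s'-s|}-1)\,\Theta .
\end{multline*}
Divide by $s'-s$ and let $s'\to s$ from each side. At every point of differentiability this gives
\begin{equation}\label{envelope}
\big|\partial_s\Phi-P_s[h_su^2]\big|\le2\beta\Theta .
\end{equation}

It remains to compare $u^2$ with $R^s_T\rho$. Small bounded perturbations of $u$ are admissible, so the first variation vanishes:
\[
\rho/u-u-2TG^su=0 .
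\]
Multiplying by $u$, we get
\begin{equation}\label{EL}
\rho=(I+TG^s)(u^2)+T\,\Gamma,
\end{equation}
where
\begin{align*}
\Gamma&=2u\,G^su-G^s(u^2)\\
&=\sum_j\big\{(u-E^s_ju)^2+E^s_j(u^2)-(E^s_ju)^2\big\}.
\end{align*}
Thus $\Gamma\ge0$ and $P_s[T\Gamma]=2T\cE_s(u)=\Theta$.

Apply the Markov operator $R^s_T$ to (\ref{EL}). It shows that $R^s_T\rho-u^2$ is nonnegative and has $P_s$-integral $\Theta$. By self-adjointness, $P_0[R^s_Th_s]=P_s[h_sR^s_T\rho]$. Therefore
\[
\big|P_0[R^s_Th_s]-P_s[h_su^2]\big|\le2\beta\Theta .
\]
Together with (\ref{envelope}), this proves claim 3.
\end{proof}

\subsection{The Differential Inequality}

We now show the dependence on $i$ and $y$, and define
\[
D(T)=\sum_i\E\int k(s)\,\Phi_{i,y}(s,T)\,\de s .
\]
The integrand is measurable, since the supremum in Definition~\ref{def:slow} can be restricted to a countable family. By Lemma~\ref{lem:key}, $D$ is convex and $0\le D\le CN$. By Tonelli's theorem, for almost every $T$,
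\[
-TD'(T)=\sum_i\E\int k(s)\,\Theta_{i,y}(s,T)\,\de s .
\]

Let $\nu$ be the measure on $\reals\setminus\{0\}$ whose tails are given by $k$. That is, for almost every $s>0$, we have $k(s)=\nu((s,\infty))$ and $k(-s)=\nu((-\infty,-s))$. Condition (T) says that
\[
\nu(\de s)\ge c\,k(s)\,\de s .
\]
Lemmas~\ref{lem:stein} and~\ref{lem:key} give $\Phi(0,T)=0$ and $|\partial_s\Phi|\le C(|s|+s^2)$. So Fubini's theorem applies, and
\[
\int\sgn(s)k(s)\,\partial_s\Phi\,\de s=\int\Phi\,\de\nu\ge c\int k\,\Phi\,\de s .
\]
Insert claim 3 of Lemma~\ref{lem:key} into Lemma~\ref{lem:stein} and sum over $i$:
\[
\sum_i\la X_i,d_i\ra\ge cD(T)+4\beta\,TD'(T).
\]
With Lemma~\ref{lem:sum} we conclude that, for almost every $T$,
\begin{equation}\label{ode}
\AC(T)+cD(T)+4\beta\,TD'(T)\le CN\sqrt{L/T}.
\end{equation}
This inequality rules out plateaus: $D$ can be nearly constant in $\log T$ only where it is already small.

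Since $c=4\beta\gamma$, multiplying (\ref{ode}) by $T^{\gamma-1}$ gives
\[
T^{\gamma-1}\AC(T)+4\beta\,(T^\gamma D)'\le CN\sqrt L\;T^{\gamma-3/2}.
\]
Integrate from $1$ to $T$. As $\gamma\le1/4$, $D\ge0$, and $\AC$ is non-increasing,
\[
\AC(T)\,\frac{T^\gamma-1}{\gamma}\le4\beta D(1)+4CN\sqrt L .
\]

To handle $T$ near $1$, let $V_y=\mathrm{tr}\,\Cov(w\,|\,y)$, and let $w_A$ be the projection of $w$ on the range of $A$. This range has dimension at most $N$. The vector $w-w_A$ is a function of $y$, so $V_y\le\E[\|w_A\|^2\,|\,y]$. Hence
\begin{equation}\label{Vy}
\AC(T)\le\E V_y\le N,\qquad \E V_y^2\le3N^2 .
\end{equation}
Combining the two bounds on $\AC$ gives $T^\gamma\AC(T)\le CN\sqrt L$. This proves part 1 of Theorem~\ref{thm:relax}. \hfill$\square$

\section{Consequences of the Decay}

\subsection{General Observables}

We prove part 2 of Theorem~\ref{thm:relax}. It is trivial if $\cE(\varphi)>1$. So suppose that $|\varphi|\le1$ and $\cE(\varphi)\le\xi$, where $0<\xi\le1$.

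\begin{lemma}\label{lem:cov}
In every standard model of strength $L$, such a function satisfies
\[
\E\|\Cov(\varphi,AX\,|\,y)\|^2\le CN\sqrt L\;\xi^{\gamma/2}.
\]
\end{lemma}

\begin{proof}
Write $\cE_y$ and $\AC_y$ for the conditional versions of $\cE(\varphi)$ and $\AC(T)$ given $y$. Put $\bar w=w-\Pi w$. Then
\[
\Cov(\varphi,w_a\,|\,y)=\mu_y\big[\varphi\,(I+TG)R_T\bar w_a\big].
\]
Apply the Cauchy--Schwarz inequality for the quadratic form $I+TG$, and sum over $a$:
\[
\|\Cov(\varphi,AX\,|\,y)\|^2\le(1+T\cE_y)\,\AC_y .
\]
The left side is also at most $V_y$. Use the first bound when $T\cE_y\le1$, and the second otherwise. By (\ref{Vy}) and Markov's inequality, the expectation is at most
\[
2\AC(T)+\sqrt3\,N\,(T\xi)^{1/2}.
\]
Take $T=\xi^{-1/2}$ and use part 1.
\end{proof}

Let $H=(LI-A^*A)^{1/2}$. Observe, in addition to $y$, the process $Y_\tau=\tau HX+W_\tau$ for $0\le\tau\le1$, where $W$ is an independent Brownian motion in $\reals^N$. Let $\cF_\tau$ be generated by $y$ and this process up to time $\tau$.

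By the filtering equation \cite[Thm.~8.1]{LS}, the martingale $\E[\varphi\,|\,\cF_\tau]$ has differential $\Cov(\varphi,HX\,|\,\cF_\tau)\cdot\de\bar W_\tau$, where $\bar W$ is a Brownian motion. It\^o's isometry gives
\begin{multline}\label{loc}
\E\,\Var(\varphi\,|\,y)=\E\,\Var(\varphi\,|\,\cF_1)\\
+\int_0^1\E\|\Cov(\varphi,HX\,|\,\cF_\tau)\|^2\,\de\tau .
\end{multline}

Given $\cF_\tau$, the law of $X$ is the posterior for the data $(y,Y_\tau/\sqrt\tau)$. These data form a standard model of strength $L$, whose matrix stacks $A$ on $\sqrt\tau H$. Extra conditioning cannot raise an expected conditional variance. Hence the Dirichlet form of $\varphi$ in this model is still at most $\xi$.

At $\tau=1$ the Gram matrix is $A^*A+H^2=LI$, so the posterior is a product measure. By the Efron--Stein inequality, the first term on the right of (\ref{loc}) is at most $\xi$.

The integrand in (\ref{loc}) is at most $\E\|HX\|^2\le LN\sigma^2$. By Lemma~\ref{lem:cov}, applied to the stacked model, it is also at most $CN\sqrt L\,\xi^{\gamma/2}/\tau$. The geometric mean of these two bounds is at most $CLN\xi^{\gamma/4}\tau^{-1/2}$. Integrating over $\tau$ proves part 2. \hfill$\square$

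\subsection{Convergence from a Warm Start}

The spectrum of $\cK$ lies in $[0,1]$. For $|\varphi|\le1$ we thus have $|\cK^{tN}\varphi|\le1$ and
\[
\cE(\cK^{tN}\varphi)\le N\max_{0\le\lambda\le1}\lambda(1-\lambda)^{2tN}\le1/t .
\]
Let $m_y\le M\mu_y$ be a positive measure of total mass $|m_y|$, depending measurably on $y$. Take for $\varphi(\cdot,y)$ the sign of the density of $m_y\cK^{tN}-|m_y|\mu_y$. Part 2, applied to $\cK^{tN}\varphi$, gives
\begin{align}
\E\big\|m_y\cK^{tN}-|m_y|\mu_y\big\|_1&=\E\,m_y[\cK^{tN}\varphi-\Pi\varphi]\nonumber\\
&\le M\,\E|\cK^{tN}\varphi-\Pi\varphi|\nonumber\\
&\le M(CLN)^{1/2}t^{-\gamma/8}.\label{warm}
\end{align}
The case $|m_y|=1$ is part 3 of Theorem~\ref{thm:relax}. \hfill$\square$

\subsection{Convergence of $\GSA$}

\begin{lemma}\label{lem:anneal}
Let $F$ be tempered, $L\ge1$ and $0<\eps<1/2$. There are integers $J,t,Q\le C(LN/\eps)^{C_1/\gamma}$, with $C_1$ absolute, such that in every standard model of strength $L$ the output law of $\GSA(J,t,Q)$ is within expected total variation $\eps$ of $\mu_y$.
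\end{lemma}

\begin{proof}
Condition on the path $(y_{\tau_j})_{j\le J}$. Markov kernels contract total variation. So the final error is at most the sum over $j$ of the error that stage $j$ makes when started exactly from $\mu_{j-1}$. Averaging over the path given $y$ can only reduce the error.

Fix $j$ and $M\ge1$, and let $\rho=\de\mu_{j-1}/\de\mu_j$. Split $\mu_{j-1}$ into its restriction $m$ to $\{\rho\le M\}$ and a remainder. Besides $y_{\tau_j}$, the function $\rho$ depends only on
\[
y_{\tau_{j-1}}-(\tau_{j-1}/\tau_j)\,y_{\tau_j},
\]
which is independent of $(X,y_{\tau_j})$. Conditioning on this vector, we see that (\ref{warm}) applies to $m$, and that $\E\rho(X)=1$.

\emph{The remainder.} Let $X'\sim\mu_{j-1}$ be conditionally independent of $X$ and of the path, given $y_{\tau_{j-1}}$. The expected mass of the remainder is $\prob\{\rho(X')>M\}$. Bayes' rule gives
\[
\rho(X')=\rho(X)\,e^{\sqrt\kappa Z+\kappa/2},\qquad\kappa=\|A(X-X')\|^2/J,
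\]
where $\sqrt\kappa Z=(B_{\tau_j}-B_{\tau_{j-1}})\cdot A(X-X')$. The variable $Z$ is standard normal given $(X,X')$.

Both $X$ and $X'$ have law $F^{\otimes N}$, so $\prob\{\kappa>1\}\le\E\kappa^2\le C(LN/J)^2$. When $\kappa\le1$, the exponential has conditional mean at most $e$. Apply Markov's inequality at level $\sqrt M$ to each of the two factors:
\[
\prob\{\rho(X')>M\}\le C(LN/J)^2+4M^{-1/2}.
\]

\emph{Failed updates.} Consider an update with column $a\ne0$ in a standard model at stationarity. The variable $r$ of Section~\ref{sec:update} is then distributed as $\|a\|X_1+Z$. Let $g$ be its density. Each trial succeeds with probability $\sqrt{2\pi}\,g(r)$. We have
\begin{align*}
\prob\{g(r)\le Q^{-1/2}\}&\le\prob\{|r|>Q^{1/6}\}+2Q^{-1/3}\\
&\le(3+L\sigma^2)\,Q^{-1/3}.
\end{align*}
Off this event, all $Q$ trials fail with probability at most $e^{-\sqrt Q}$. So an update fails with probability at most $CLQ^{-1/3}$.

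The exact chain started from $m$ stays below $M\mu_j$ at every step. We can couple it with the implemented chain until the first failure. The expected mass on which they differ is at most $CMtNLQ^{-1/3}$.

\emph{Choice of parameters.} The total expected error is at most
\begin{multline*}
CJ\big\{(LN/J)^2+M^{-1/2}\\
+M(LN)^{1/2}t^{-\gamma/8}+MtNLQ^{-1/3}\big\}.
\end{multline*}
Choose $J$, $M$, $t$ and $Q$, in this order, so that the four terms contribute at most $\eps/4$ each. The smallest such integers obey the stated bound.
\end{proof}

\subsection{Arbitrary Matrices and Noise Levels}

We prove Theorem~\ref{thm:main}. Consider the auxiliary model
\[
\tilde X=X'+\eta W',\qquad\tilde y=A\tilde X+w,
\]
with $X'\sim F^{\otimes N}$, $W'\sim N(0,I_N)$ and $w$ independent. Since $\|f(\cdot-s)-f\|_1\le\beta|s|$, the laws of $(\tilde X,\tilde y)$ and $(X,y)$ are within total variation $N\beta\eta/2=\eps/4$.

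The vector $\tilde y-AX'$ is $N(0,\Sigma)$ and is independent of $X'$. So $S^{-1}\tilde y$ follows a standard model for $X'$, of strength $L=\max(1,\eta^{-2})$. Given $X'=x'$ and $\tilde y=y$, the vector $\tilde X$ is Gaussian with
\begin{align*}
\text{mean}\quad&x'+\eta^2A^*\Sigma^{-1}(y-Ax'),\\
\text{covariance}\quad&\eta^2I-\eta^4A^*\Sigma^{-1}A .
\end{align*}
This is exactly the law of (\ref{lift}). By Lemma~\ref{lem:anneal}, when $\GSZ$ is fed $\tilde y$, the joint law of its output and input is within $\eps/2$ of the law of $(\tilde X,\tilde y)$.

Feeding it $y$ instead changes this joint law by at most $\eps/4$. So the joint law of the output and $y$ is within $\eps$ of the law of $(X,y)$. These two laws have the same $y$-marginal, and hence their distance equals $\E\,\TV(\hat\mu_y,\mu_y)$.

The linear algebra costs $O(n^3+n^2N)$, and each of the $JtN$ updates costs $O(nN+Q)$. As $L\le C(N/\eps)^2$, the cost bound follows.

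For the posterior mean, make $p$ independent runs at accuracy $\eps'$, clip all coordinates to $[-\ell,\ell]$, and average. The Monte Carlo error, the sampling bias and the clipping error give
\[
\E\|\tilde x-\hat x\|^2\le3N\big\{\ell^2/p+4\ell^2\eps'+\E X_1^4/\ell^2\big\}.
\]
This is at most $\eps$ for suitable $\ell$, $p$ and $1/\eps'$ that are polynomial in $N/\eps$. \hfill$\square$

\subsection{Other Priors}

We prove Corollary~\ref{cor:pole}. Put $\eta^2=1/(2L)$, and let $\phi$ be the $N(0,\eta^2)$ density. The law with density $f*\phi$ satisfies (T), with $b$ replaced by $b+\eta^2$.

It also satisfies (L). To see this, write $f=f_1+f_2$, where $\log f_2$ is Lipschitz on $\reals$ and $f_1$ is a signed integrable function of bounded support. Then $\log(f_2*\phi)$ is Lipschitz, so $f_2*\phi$ decays at most exponentially. The function $f_1*\phi$ and its derivative have Gaussian decay. Hence the continuous function $(f*\phi)'/(f*\phi)$ is bounded.

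The model can be realized as
\[
y=A\tilde X+w',\qquad \tilde X=X+\eta W,
\]
where $W\sim N(0,I_N)$ and $w'$ is independent Gaussian noise with covariance $vI-\eta^2AA^*\succeq(v/2)I$. After whitening $w'$, Theorem~\ref{thm:main} samples $\tilde X$ given $y$ to accuracy $\eps/2$.

Given $\tilde X$, the signal $X$ is independent of $y$. Its coordinates are independent, with densities proportional to $f(x)\phi(\tilde X_i-x)$. We draw them by the rejection step of Section~\ref{sec:update}, with $\|a\|=1/\eta$. As shown in Lemma~\ref{lem:anneal}, one of these draws fails with probability at most $CNLQ^{-1/3}$. This is below $\eps/2$ for polynomial $Q$. The posterior mean is then obtained as before. \hfill$\square$

\subsection{Scope of the Results}

All the guarantees average over data generated by the model, and atypical data can produce deep bottlenecks. For example, let $f$ be even and smooth with $(\log f)''(h)>0$ for some $h$. Take $v=0$, $N$ even, and a matrix whose kernel is spanned by $(1,\dots,1)$. For $y=A(h,\dots,h,-h,\dots,-h)$, the posterior lives on a line, with density proportional to $\{f(t+h)f(t-h)\}^{N/2}$. Its two symmetric halves are separated by an exponentially deep valley.

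Every centered self-decomposable law of finite variance is a weak limit of tempered ones: multiply $k$ by $e^{-c|s|}$ and add a small independent Laplace variable. However, $\gamma$ may tend to zero along the way. We therefore do not obtain polynomial time for undamped Student laws, nor for the generalized Gaussians of \cite{DMM2} with $\alpha<1$. For those laws the inequality $\nu\ge ck$ fails at large jumps, and the question remains open. The degree $C_0/\gamma$ has not been optimized and is not meant as a practical running time.

\end{document}
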